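# ON LIMIT PERIODICITY IN VALUE ITERATION FOR PARTIALLY OBSERVED FINITE MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A system has states $1,\dots,S$, which we cannot see. In each period we choose an action $a$ from a finite set $A$. If the state is $s$ we earn $r(s,a)$, and with probability $M_{ay}(s,s')$ the system passes to $s'$ and emits the signal $y$ from a finite set $Y$. Only actions and signals are observed. A terminal return $X(s)$, possibly zero, is paid at the end.

What we know about the state is a *belief*, a probability row vector $p$. Let $\Delta$ be the simplex of beliefs. Write $|v|=\sum_s|v(s)|$ and $\langle v\rangle=v/|v|$, and extend each function $u$ on $\Delta$ to nonnegative vectors by $u(v)=|v|\,u(\langle v\rangle)$, $u(0)=0$. With $R_a=r(\cdot,a)$, the optimal $n$-step return is given by value iteration [19]:

$$V^0(p)=pX,\qquad V^{n+1}(p)=\max_a\Big[pR_a+\sum_yV^n(pM_{ay})\Big].$$

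Each $V^n$ is a maximum of finitely many linear functions.

When the state is observed, Brown [5] found that the optimal return is $n$ times the gain, plus a periodic term, plus a term tending to zero. He deduced that an eventually periodic policy loses at most $\epsilon$ in total, however long the horizon. Schweitzer and Federgruen [17] gave a complete analysis of that case. Behind it lies a fact about finite dimension: bounded orbits of sup-norm nonexpansive maps of $\mathbb R^S$ approach periodic orbits [13], [18].

When the state is hidden, value iteration acts on an infinite-dimensional space. The gain $g=\lim n^{-1}V^n$ exists [16], and finite-memory policies nearly attain it [8]; these results allow a total error $\epsilon n$. Under conditions such as those of [14] and [11], the gain is constant and the average-return optimality equation has a bounded solution, so that $V^n=ng+O(1)$. We know of no general description of the bounded term, even for strictly positive $M_{ay}$. We describe it under the following condition.

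**(B)** *There is a function $g$, a maximum of finitely many linear functions, such that $V^n(p)-ng(p)$ is bounded in $n$ for each $p\in\Delta$.*

Condition (B) holds whenever the optimality equation has a bounded solution with constant gain. By Corollary 4.3 of [5] it also holds for every fully observed process. We assume nothing about chain structure or about forgetting of the initial belief. The principal results are these.

Call a sequence $(w_n)_{n\in\mathbb Z}$ of bounded functions *limit periodic* if for every $\epsilon>0$ there is an $N$ with $\sup_p|w_m(p)-w_n(p)|\le\epsilon$ whenever $m\equiv n\pmod N$. Under (B) there is such a sequence with

$$V^n(p)=ng(p)+w_n(p)+o(1)\qquad\text{for every }p$$

(Theorem 6.2). In particular, $V^n(p)-ng(p)$ converges along $n=k!+r$ for every $r$, and it cannot oscillate at an irrational frequency. When the gain is piecewise linear, (B) is plainly also necessary for this expansion.

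Brown's conclusion about policies survives. Under (B), for each initial belief and each $\epsilon>0$, some eventually periodic policy loses at most $\epsilon$ in total at every horizon (Corollary 6.3).

His conclusion about returns does not. Example 3.1 has two actions and strictly positive transition probabilities, and its optimal return at a composite horizon $n$ encodes the least prime factor of $n$. Thus "limit periodic" cannot be improved to "periodic". With a compact set of actions even limit periodicity fails (Example 3.2).

The expansion and the periodic policies also exist for zero-sum games with public signals, provided the $V^n$ have a common Lipschitz constant (Theorem 7.1). This covers all such games with strictly positive matrices, and all those with only a terminal return. We have not determined what happens when $V^n-ng$ is bounded but $g$ is not piecewise linear.

The proof has two parts. Section 4 shows that $V^n-ng$ is asymptotically almost periodic. The iterates need not be equicontinuous, and an order property of convex functions on polytopes takes the place of compactness. Sections 5 and 6 exclude irrational frequencies. Along a stationary play, the last $n$ actions and signals locate the belief with exponential accuracy, up to boundedly many choices. Yet they carry only $o(n)$ information about the phase of the oscillation. So well separated phases occur at nearly the same belief, and this replaces the pigeonhole step in Lemma 4.7 of [5].

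**2. Preliminaries.** Throughout, $\|\cdot\|$ is the supremum norm. The first lemma collects standard facts; see [10] and [20].

LEMMA 2.1. *Let $T$ be a nonexpansive map of a compact metric space onto itself. Then $T$ is an isometry. For each $v$, the closure $G_v$ of $\{T^nv:n\ge0\}$ is a compact abelian group with invariant metric and zero element $v$. On it $T$ is translation by an element $\alpha$ whose multiples are dense. Averages of a continuous function along any orbit in $G_v$ converge to its Haar integral. Every translation of a compact metric abelian group has entropy zero.*

LEMMA 2.2. *Let $G$ be a compact metric abelian group admitting no nonzero continuous homomorphism $\mathbb R\to G$. For every $\epsilon>0$ there is an $N$ such that $N\theta$ is within $\epsilon$ of $0$ for all $\theta\in G$.*

PROOF. Suppose a character $\chi_0$ has infinite order. Since $\mathbb R$ is divisible, $n\chi_0\mapsto n$ extends to a homomorphism $f$ of the dual group into $\mathbb R$. By duality, $\chi\mapsto e^{itf(\chi)}$ is an element $\phi(t)$ of $G$, and $\phi$ is a nonzero continuous homomorphism. Hence every character has finite order. By compactness, the $\epsilon$-ball about $0$ contains the common kernel of finitely many characters. Let $N$ be the product of their orders. ∎

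A *cell* is the relative interior of a polytope. We use the following from [15], Theorems 10.3, 10.6, 10.8 and 10.9. A bounded convex function on a cell extends to a continuous convex function on its closure. A uniformly bounded sequence of convex functions on a cell has a common Lipschitz constant on each compact subset and has a pointwise convergent subsequence. Pointwise convergence of such a sequence is uniform on compact subsets.

LEMMA 2.3. *Let a polytope $P$ be partitioned into finitely many cells. Let $v_1,v_2,\dots$ be functions on $P$, convex on each cell, with $\|v_k\|\le C$.*

(a) *Some subsequence converges pointwise.*

(b) *If $v_k\to v$ pointwise, then $\liminf_k\inf_P(v_k-v)\ge0$.*

(c) *Some subsequence satisfies $v_{k_j}\le v_{k_i}+2^{-i}$ on $P$ for all $i<j$.*

PROOF. Part (a) is immediate. For (b), fix a cell and a point $o$ in it. For $0<\lambda<1$ and $p$ in the cell, the points $p^\lambda=(1-\lambda)p+\lambda o$ lie in a compact subset of the cell. By convexity,

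$$v_k(p)\ge v_k(p^\lambda)-2\lambda C\ge v(p^\lambda)-2\lambda C-o(1)$$

uniformly in $p$. Since $v$ is uniformly continuous on the cell, (b) follows on letting $\lambda\to0$.

The property in (c) passes to subsequences, so we may treat one cell at a time. Extending to its closure, we may suppose that the $v_k$ are continuous and convex on all of $P$. Partition $P$ into its open faces and assume, by (a), that $v_k\to v$ pointwise.

For $p\in P$, the set $(1-\lambda)p+\lambda P$ is a neighborhood of $p$ in $P$, because $P$ is a polytope. On this set $v_j\le v_j(p)+2\lambda C$. Thus $\limsup v_j(p_j)\le v(p)$ whenever $p_j\to p$.

Given $\epsilon>0$, part (b) gives $v\le v_i+\epsilon/2$ for all large $i$. For each such $i$ we have $v_j\le v_i+\epsilon$ for all large $j$. Otherwise there would be points $p_j\to p$, along a subsequence, with $v_j(p_j)>v_i(p_j)+\epsilon$, and the continuity of $v_i$ would give $v(p)\ge v_i(p)+\epsilon$. Now choose $k_1<k_2<\cdots$ recursively. ∎

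**3. Examples.** If the states are identified with the vertices of a simplex, beliefs are points of that simplex. An affine map of the simplex into its interior is then a strictly positive Markov matrix, and an affine function is a vector of returns. The first two examples are described in this way. They have only one signal.

EXAMPLE 3.1. Take $\kappa=1/100$ and the simplex $\{x\in\mathbb R^7:x_i\ge-1,\ \sum x_i\le1\}$, so that $S=8$. There are two actions:

$$\begin{aligned}a:\ x&\mapsto(\kappa x_1,\ \kappa^2x_2,\ \kappa^4x_3,\ \kappa^3x_4,\ \kappa^2x_5,\ 0,\ 0),\\ b:\ x&\mapsto(\kappa,\ \kappa^2,\ \kappa^4,\ \kappa^3x_1,\ \kappa^2x_2,\ \kappa,\ \kappa x_3).\end{aligned}$$

Since $|x_i|\le7$ on the simplex, both maps take values in its interior. Action $a$ returns $0$, action $b$ returns $-(x_3-2x_4+x_5)-x_6$, and the terminal return is $x_7$. Start from $p=(\kappa,\kappa^2,0,0,0,\kappa,0)$. We claim that, with $\ell(n)$ the least prime factor of $n$,

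$$V^n(p)=\kappa^{4\ell(n)+1}\quad(n\text{ composite}),\qquad V^n(p)=0\quad(n\text{ prime}).$$

Call $a^{m-1}b$ a block of length $m$. Just before its last letter, $x_1=\kappa^m$ and $x_2=\kappa^{2m}$, while $x_6$ is $\kappa$ if $m=1$ and $0$ otherwise. At the same moment $(x_3,x_4,x_5)$ is zero for the first block, and is $(\kappa^{4m},\kappa^{3m+k},\kappa^{2m+2k})$ for a block following one of length $k$. So each block of length $1$ costs $\kappa$, and passing from length $k$ to length $m$ costs a further $\kappa^{2m}(\kappa^m-\kappa^k)^2$. For $k\ne m$ this is at least $(1-\kappa)^2\kappa^{4m}>\kappa^{4m+1}$.

The terminal return is $\kappa^{4m+1}$ if the actions end with a block of length $m$ other than the first block. Otherwise it is zero. The total is therefore positive exactly when the actions form two or more blocks of one length $m\ge2$, and it is then $\kappa^{4m+1}$. As $a^n$ earns $0$, the claim follows.

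By Theorem 7.1 and Lemma 7.2 below, (B) holds with constant gain, necessarily $g=0$. But $V^{nN+1}(p)$ converges for no $N$, since every prime not dividing $N$ has infinitely many powers congruent to $1$ modulo $N$. Recurrence of a similar kind was found by Charfi [6] for Hamilton–Jacobi equations.

EXAMPLE 3.2. Let the action set be the circle $\mathbb R/\mathbb Z$, with its usual distance $\rho$, and let $\alpha$ be irrational. By Assouad's theorem [1], the metric $\rho^{1/2}$ has a bi-Lipschitz embedding in a Euclidean space. So there is a continuous $\psi$ with $\|\psi(a)-\psi(b)\|_2^2\ge2\pi\rho(a,b)$. Enclose the curve

$$\Psi(b)=(\psi(b),\ \|\psi(b)\|_2^2,\ \cos2\pi b)$$

in the interior of a simplex. Let action $a$ send every point to $\Psi(a)$ and return $-\|\psi(a-\alpha)-\psi(b)\|_2^2$ at $\Psi(b)$; this is an affine function of $\Psi(b)$. Let the last coordinate be the terminal return.

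Since $\cos2\pi b$ has Lipschitz constant $2\pi$, induction shows that $a=b+\alpha$ is optimal at $\Psi(b)$ and that $V^n(\Psi(b))=\cos2\pi(b+n\alpha)$. The $V^n$ are uniformly bounded, but they are not asymptotically limit periodic.

EXAMPLE 3.3. There are three states, good, bad and out, and one signal. Waiting leaves the state unchanged and costs $1$ in the bad state. Quitting leads to out and costs $1$ in the other two states. With $X=0$,

$$V^n(p)=-\min\{p(\text{good})+p(\text{bad}),\ np(\text{bad})\}.$$

Here (B) holds and the limit is discontinuous. So the convergence in Theorem 6.2 need not be uniform.

**4. Almost periodicity of the optimal return.** Assume (B) throughout this section. Put

$$Q_av(p)=\sum_yv(pM_{ay}),\qquad L_av(p)=pR_a+Q_av(p),\qquad u_n=V^n-ng.$$

Dividing the recursion by $n$ and passing to the limit gives $g=\max_aQ_ag$. Thus $\ell_a=g-Q_ag\ge0$, and $A(p)=\{a:\ell_a(p)=0\}$ is not empty. We have $u_{n+1}=T_nu_n$, where

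$$T_nv=\max_a[L_av-n\ell_a]-g.$$

Define also

$$Tv(p)=\max_{a\in A(p)}L_av(p)-g(p).$$

These operators on bounded functions are monotone and commute with the addition of constants, so they are nonexpansive. They satisfy $T\le T_{n+1}\le T_n$. If $v_k\to v$ pointwise and $n_k\to\infty$, then $T_{n_k}v_k\to Tv$ pointwise.

Write $g=\max_ig_i$ with finitely many linear $g_i$. Group together the beliefs having the same support and the same set of maximizing indices $i$. This partitions $\Delta$ into finitely many cells, and $g$ is linear on the closure of each.

LEMMA 4.1. *The $u_n$ are uniformly bounded and convex on each cell $c$. The set $A(p)$ is the same set $A_c$ for all $p\in c$. For $a\in A_c$ and $y\in Y$, either $pM_{ay}=0$ for all $p\in c$, or $\langle pM_{ay}\rangle$ lies in one cell $c(a,y)$ for all $p\in c$.*

PROOF. The function $u_n$ is convex on $\bar c$, so it is bounded above by its values at the finitely many vertices. Fix $o\in c$. There is a $\lambda\in(0,1)$ such that every $p\in\bar c$ satisfies $o=\lambda p+(1-\lambda)p'$ for some $p'\in\bar c$. The boundedness of $u_n(o)$ then gives a uniform lower bound.

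On $c$ the function $\ell_a$ is concave and nonnegative, so it vanishes everywhere or nowhere. If it vanishes, the convex functions $p\mapsto g(pM_{ay})$ have an affine sum, and each is affine on $c$. Then $(g-g_i)(pM_{ay})$ is affine and nonnegative, and it too vanishes everywhere or nowhere on $c$. Finally, the support of $pM_{ay}$ depends only on the support of $p$. ∎

Let $\Omega$ be the set of pointwise limits of subsequences of $(u_n)$. Its members are uniformly bounded and convex on each cell. By 2.3(a), $\Omega$ is not empty and $T\Omega=\Omega$.

LEMMA 4.2. *Every $v\in\Omega$ belongs to a set $\Lambda$ of functions which is compact in the supremum norm and satisfies $T\Lambda=\Lambda$.*

PROOF. Choose $v_0=v,v_{-1},v_{-2},\dots$ in $\Omega$ with $Tv_{-n-1}=v_{-n}$. By two applications of 2.3(c), every increasing sequence of positive integers has a subsequence $(n_i)$ with

$$u_{n_j}\le u_{n_i}+2^{-i},\qquad v_{-n_j}\le v_{-n_i}+2^{-i}\qquad(i<j).$$

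Fix $i<j$ and let $d=n_j-n_i$. Since $T_{n+d}\le T_n$, the first inequality gives, by induction, $u_{n+d}\le u_n+2^{-i}$ for all $n\ge n_i$. Hence $T^dv'\le v'+2^{-i}$ for every $v'\in\Omega$. Taking $v'=v_{-n_j}$ yields $v_{-n_i}\le v_{-n_j}+2^{-i}$. Together with the second inequality, this shows that

$$\|v_{-n_i}-v_{-n_j}\|\le2^{-i}.$$

So $(v_{-n})$ is relatively compact in norm. The set $\Lambda$ of its norm limit points is compact, and $T\Lambda=\Lambda$. Applying $T^{n_i}$ gives $\|v-v_{-(n_j-n_i)}\|\le2^{-i}$ for all $j>i$, so $v\in\Lambda$. ∎

Each $v\in\Omega$ thus generates a group $G_v$ as in 2.1. The elements of $G_v$ are uniformly bounded functions, convex on each cell.

LEMMA 4.3. *Let $v\in\Omega$. There is a $w\in G_v$ such that the functions $w_n=T^nw$ satisfy*

$$\liminf_n\ \inf_p\,[u_n(p)-w_n(p)]\ge0\tag{1}$$

*and $u_n-w_n\to0$ pointwise.*

PROOF. Let $u_{n_k}\to v$. By 2.3(b), $u_{n_k}\ge v-\epsilon_k$ with $\epsilon_k\to0$. Since $T_n\ge T$, we get $u_n\ge T^{n-n_k}v-\epsilon_k$ for $n\ge n_k$. On $G_v$ the map $T$ is an invertible isometry, so any limit point $w$ of $T^{-n_k}v$ satisfies (1).

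Every sequence of integers tending to infinity has a subsequence along which $u_n$ converges pointwise to some $v'\in\Omega$ and $w_n$ converges to some $w'\in G_v$. It suffices to show that $v'=w'$.

By (1), $v'\ge w'$, and therefore $T^jv'\ge T^jw'$ for all $j\ge0$. Let $\bar v(p)$ be the Haar average of $f(p)$ over $f\in G_v$. Averaging over $j$ gives $\bar v'\ge\bar v$. Here $v$ and $v'$ can be any two members of $\Omega$, so in fact $\bar v'=\bar v$.

Apply 2.1 to $T\times T$ on $G_{v'}\times G_v$. On the orbit closure of $(v',w')$, the continuous function $(f',f)\mapsto f'(p)-f(p)$ is nonnegative and has Haar integral zero. It therefore vanishes, and $v'(p)=w'(p)$. ∎

**5. Stationary plays.** To deal with the discontinuities between cells, we attach a label to the belief. Condition (B) is not used in this section.

DEFINITION. A *labelled system* has finitely many labels $c$. Each label has a polytope $P_c\subset\Delta$, a nonempty set $A_c\subset A$, and successor labels $c(a,y)$ for $a\in A_c$, $y\in Y$. We require $\langle pM_{ay}\rangle\in P_{c(a,y)}$ whenever $p\in P_c$ and $pM_{ay}\ne0$.

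Let $K$ be the compact space of pairs $x=(c,p)$ with $p\in P_c$. For $a\in A_c$ put

$$x_{ay}=(c(a,y),\langle pM_{ay}\rangle),\qquad Q_ah(x)=\sum_y|pM_{ay}|\,h(x_{ay}),$$

omitting the terms with $pM_{ay}=0$. If $h$ is continuous, so is $Q_ah$.

Let $G$ be a compact metric abelian group in which the multiples of $\alpha$ are dense. A Borel rule $\sigma(a\mid\theta,x)$, concentrated on $A_c$, defines a Markov chain $z_t=(\theta_t,x_t)$ in $G\times K$, where $x_t=(c_t,p_t)$. Draw $a_t$ from $\sigma(\cdot\mid z_t)$, let $y_t=y$ with probability $|p_tM_{a_ty}|$, and set

$$z_{t+1}=(\theta_t-\alpha,\ (x_t)_{a_ty_t}),\qquad\xi_t=(a_t,y_t).$$

A *stationary play* is a stationary ergodic process $(z_t,\xi_t)_{t\in\mathbb Z}$ of this kind. Fix one. The law of $\theta_0$ is invariant under translation by $\alpha$, so it is Haar measure. Write

$$W_n=(\xi_{-n},\dots,\xi_{-1}),\qquad M_{m,t}=M_{\xi_m}\cdots M_{\xi_{t-1}},$$

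and let $1_s$ be the belief concentrated at $s$.

LEMMA 5.1. *There are sets $\Gamma_n\subset\Delta$, each having at most $S^S$ points and depending only on $W_n$, such that almost surely*

$$\limsup_n\ \operatorname{dist}(p_0,\Gamma_n)^{1/n}<1.$$

The auxiliary filter $q_t$ in the proof is a device of Kunita [12]; see also Chigansky and van Handel [9]. Its having finitely many values given the observed past is in the spirit of Blackwell [3].

PROOF. *Step 1: the hidden state.* Adjoin a state $s_t$, drawing $(y_t,s_{t+1})$ with probability $M_{a_ty_t}(s_t,s_{t+1})$. Give $z_0$ its stationary law and $s_0$ the conditional law $p_0$. By Bayes' rule this joint law is invariant, so we obtain a two-sided stationary process extending the play.

Let $\mathcal F_t$ be generated by $z_u,\xi_{u-1}$ for $u\le t$. Let $\mathcal H_t$ be generated by these together with $s_u$ for $u\le t$. The law of $s_t$ given $\mathcal F_t$ is $p_t$. More generally, if $\mathcal F_m\subset\mathcal A\subset\mathcal H_m$ and $v$ is the law of $s_m$ given $\mathcal A$, then for $t\ge m$

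$$\Pr(s_m=s,\ s_t=s'\mid\mathcal A\vee\mathcal F_t)=\frac{v(s)M_{m,t}(s,s')}{|vM_{m,t}|}.\tag{2}$$

Indeed, the probabilities of the actions do not involve the hidden states and cancel in Bayes' rule.

In particular, $\langle1_{s_m}M_{m,t}\rangle$ is the law of $s_t$ given $\mathcal H_m\vee\mathcal F_t$. By reverse martingale convergence,

$$q_t=\lim_{m\to-\infty}\langle1_{s_m}M_{m,t}\rangle\tag{3}$$

exists almost surely and is the law of $s_t$ given $\bigcap_m(\mathcal H_m\vee\mathcal F_t)$. It is then also the law of $s_t$ given the smaller field $\mathcal A_t$ generated by $\mathcal F_t$ and the $q_u$, $u\le t$.

As $q_t(s_t)>0$, we have $q_tM_{\xi_t}\ne0$, and (3) gives $q_{t+1}=\langle q_tM_{\xi_t}\rangle$. Consequently $\mathcal A_t=\mathcal A_m\vee\mathcal F_t$ for $m\le t$. Also $p_t=E(q_t\mid\mathcal F_t)$.

*Step 2: exponential approximation of $q_0$.* For $s'$ in the support of $q_t$ and $s$ in that of $q_m$, let

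$$B_{m,t}(s',s)=\frac{q_m(s)M_{m,t}(s,s')}{(q_mM_{m,t})(s')}.$$

These rectangular matrices are stochastic, and $B_{m,t}=B_{u,t}B_{m,u}$ for $m\le u\le t$. Let $b_n$ be the law of $s_{-n}$ given $\mathcal A_0$. By (2), $b_n=q_0B_{-n,0}$ and

$$B_{-n,0}(s',s)=b_n(s)\,\frac{\langle1_sM_{-n,0}\rangle(s')}{q_0(s')},\tag{4}$$

the right side being read as zero if $b_n(s)=0$. Hence

$$\sum_s|B_{-n,0}(s',s)-b_n(s)|=\frac{E\big(\,|\langle1_{s_{-n}}M_{-n,0}\rangle(s')-q_0(s')|\ \big|\ \mathcal A_0\big)}{q_0(s')}.$$

This tends to zero almost surely, by (3) and dominated convergence.

Let $\tau(B)$ be half the greatest distance between two rows of $B$. This is Dobrushin's coefficient, and $\tau(BB')\le\tau(B)\tau(B')\le1$. We have shown that $\tau_n=\tau(B_{-n,0})\to0$.

For fixed $l$, the sequence $\tau(B_{-(j+1)l,-jl})$, $j\ge0$, is stationary. By the ergodic theorem, its terms not exceeding $1/2$ have a limiting frequency, whose mean is $\Pr(\tau_l\le1/2)$. Where that frequency is positive, $\tau_n$ decreases exponentially. Since the mean tends to $1$ as $l\to\infty$, we have $\limsup\tau_n^{1/n}<1$ almost surely.

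Choose $s$ with $b_n(s)\ge1/S$. As $b_n$ is an average of the rows, $|B_{-n,0}(s',s)-b_n(s)|\le\tau_n$. The support of $1_sM_{-n,0}$ lies in that of $q_0$, so (4) gives

$$\min_s|\langle1_sM_{-n,0}\rangle-q_0|\le S\tau_n.\tag{5}$$

Here and below, zero rows of $M_{-n,0}$ are disregarded.

*Step 3: the weights.* Let $\mu_t$ be the law of $q_t$ given $\mathcal F_t$. By (3), it is a weak limit of laws carried by at most $S$ points, so it is carried by at most $S$ points. Its barycenter is $p_t$. By (5), almost surely every atom of $\mu_0$ is approximated exponentially fast by normalized rows of $M_{-n,0}$.

Since $q_1$ is a function of $q_0$ and $\xi_0$, the conditional entropies satisfy

$$\log S\ge H(q_0\mid\mathcal F_0)\ge H(q_0\mid\mathcal F_1)\ge H(q_1\mid\mathcal F_1).$$

By stationarity the first and last entropies are equal, so all three are. Equality of the first two says that the law of $q_0$ given $\mathcal F_1$ is still $\mu_0$. Equality of the last two says that $q\mapsto\langle qM_{\xi_0}\rangle$ is one-to-one on its atoms.

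Thus $\mu_1$ and $\mu_0$ have the same decreasing list of weights. This list is an invariant function of the play. By ergodicity it is a constant list $\lambda_1,\dots,\lambda_k$, with $k\le S$. The lemma follows on taking for $\Gamma_n$ the set of all vectors

$$\sum_{j=1}^k\lambda_j\langle1_{i_j}M_{-n,0}\rangle,\qquad1\le i_1,\dots,i_k\le S.\qquad∎$$

LEMMA 5.2. *The mutual information $I(\theta_0;W_n)=H(W_n)-H(W_n\mid\theta_0)$ is $o(n)$.*

PROOF. Let $H_*=\lim n^{-1}H(W_n)$, which is finite because $A$ and $Y$ are finite. Fix $n$ and choose a Borel function $f$ on $G$, taking finitely many values, with $H(W_n\mid f(\theta_0))\le H(W_n\mid\theta_0)+1$. Cutting $W_{kn}$ into $k$ blocks gives

$$H(W_{kn})\le H\big(f(\theta_0),f(\theta_{-n}),\dots,f(\theta_{-(k-1)n})\big)+k[H(W_n\mid\theta_0)+1].$$

The first term on the right is $o(k)$, since translations have entropy zero. Hence $nH_*\le H(W_n\mid\theta_0)+1$, and

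$$I(\theta_0;W_n)\le H(W_n)-nH_*+1=o(n).\qquad∎$$

**6. Return of an optimal policy.** The next lemma excludes irrational frequencies. It does not use convexity, which allows its application to games in Section 7. A related use of entropy, to obtain unusually close returns, appears in Bressaud and Quas [4].

LEMMA 6.1. *Let $K$, $G$ and $\alpha$ be as in Section 5, and let $h_\theta(x)$ be continuous on $G\times K$. Suppose that:*

(i) *for all $\theta$, $\theta'$ and $x=(c,p)$,*

$$h_{\theta'+\alpha}(x)-h_{\theta+\alpha}(x)\le\max_{a\in A_c}Q_a(h_{\theta'}-h_\theta)(x);$$

(ii) *$K$ is a countable union of compact sets, each with a single label, on each of which the $h_\theta$ have a common Lipschitz constant.*

*Then $h_{\theta+\phi(t)}=h_\theta$ for every continuous homomorphism $\phi:\mathbb R\to G$ and all $\theta$ and $t$.*

PROOF. Define the bounded continuous function

$$D(t)=\max_{\theta,x}\,[h_{\theta+\phi(t)}(x)-h_\theta(x)].$$

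We show that $D$ is convex. Fix $t$, put $\gamma=\phi(t)$, and let $Z\subset G\times K$ be the compact set where this maximum is attained.

*Step 1: there is a stationary play in $Z$.* Let $Z^*$ be the compact set of $(\theta,x,a)$ with $(\theta,x)\in Z$, $a\in A_c$ and

$$Q_a(h_{\theta-\alpha+\gamma}-h_{\theta-\alpha})(x)=D(t).$$

By (i), every point of $Z$ has such an action. Under such an action, every successor of positive probability lies in $Z$. We can therefore play forever within $Z^*$.

Take a weak limit of the time averages of the laws of (position, action). The transition preserves continuous functions, so under this limit the position and its successor have the same law. Let $\sigma$ be the conditional law of the action given the position. The resulting chain has an invariant probability carried by $Z$. An ergodic component gives the required play.

*Step 2: many phases occur near one belief.* Choose a set $K'$ from (ii) with $\Pr(x_0\in K')>0$, and let $C$ be its Lipschitz constant. By 5.1 there are constants $b>0$ and $0<\beta<1$ such that, for all large $n$,

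$$\Pr\big(x_0\in K',\ \operatorname{dist}(p_0,\Gamma_n)\le\beta^n\big)\ge b.$$

For $v\in\Delta$ define the compact set

$$E_n(v)=\{\theta:\ (\theta,x)\in Z\text{ for some }x=(c,p)\in K'\text{ with }|p-v|\le\beta^n\}.$$

Let $\nu_n$ be the supremum over $v$ of its Haar measure.

The event $\theta_0\in\bigcup_{v\in\Gamma_n}E_n(v)$ depends only on $(\theta_0,W_n)$ and has probability at least $b$. If $\theta_0$ and $W_n$ were independent, it would have probability at most $S^S\nu_n$. Mutual information is the relative entropy of these two joint laws, and it can only decrease when the laws are restricted to one event and its complement. Hence

$$I(\theta_0;W_n)\ge b\log\frac1{S^S\nu_n}-\log2.$$

By 5.2, $\nu_n\ge e^{-o(n)}$.

*Step 3: an exchange of phases.* Fix $\eta>0$. Choose $v$ so that $E_n(v)$ has measure at least $\nu_n/2$, and let $m=\lceil2/\nu_n\rceil$. The $m+1$ translates $E_n(v)+\phi(j\eta/m)$, $0\le j\le m$, cannot be disjoint. So $E_n(v)$ contains points $\theta$ and $\theta'=\theta+\phi(\delta)$ with $\eta/m\le\delta\le\eta$.

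Let $x,x'$ be corresponding points of $K'$. Their beliefs differ by at most $2\beta^n$, and therefore

$$\begin{aligned}2D(t)&=[h_{\theta+\gamma}(x)-h_\theta(x)]+[h_{\theta'+\gamma}(x')-h_{\theta'}(x')]\\&\le[h_{\theta'+\gamma}(x)-h_\theta(x)]+[h_{\theta+\gamma}(x)-h_{\theta'}(x)]+4C\beta^n\\&\le D(t+\delta)+D(t-\delta)+4C\beta^n.\end{aligned}$$

Since $\delta\ge\eta e^{-o(n)}$, we have $4C\beta^n\le\eta\delta^2$ for large $n$. Thus for every $t$ and every $\eta>0$ there is a $\delta\in(0,\eta]$ with

$$D(t+\delta)+D(t-\delta)-2D(t)\ge-\eta\delta^2.\tag{6}$$

*Step 4: convexity.* We use Schwarz's classical argument. If $D$ were not convex, then for some $\epsilon>0$ the function $D(t)+\epsilon t^2$ would rise above one of its chords. At an interior point where the excess is greatest, the left side of (6) would be at most $-2\epsilon\delta^2$ for all small $\delta$. This contradicts (6).

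So $D$ is convex and bounded on $\mathbb R$, whence $D(t)=D(0)=0$ for all $t$. Using both $t$ and $-t$ proves the lemma. ∎

THEOREM 6.2. *Under* (B) *there is a limit periodic sequence $(w_n)$ such that*

$$\lim_n\,[V^n(p)-ng(p)-w_n(p)]=0\qquad\text{for every }p\in\Delta.$$

*If the functions $V^n-ng$ are equicontinuous, the convergence is uniform.*

PROOF. Take $G=G_v$ and $w_n=T^nw$, $n\in\mathbb Z$, from 4.3. By 4.1, the cells $c$ with $P_c=\bar c$ form a labelled system.

Each $\theta\in G$ is a bounded function on $\Delta$, convex on each cell. Let $h_\theta(c,\cdot)$ be the continuous extension of $\theta|_c$ to $\bar c$. Then $\|h_\theta-h_{\theta'}\|$ equals the distance from $\theta$ to $\theta'$. So $h$ is jointly continuous and $\theta\mapsto h_\theta$ is one-to-one.

The equation

$$h_{\theta+\alpha}(c,p)=\max_{a\in A_c}\,[pR_a+Q_ah_\theta(c,p)]-g(p)$$

holds for $p\in c$ by the definition of $T$, and for $p\in\bar c$ by continuity. This gives (i) of 6.1. Condition (ii) holds because the $h_\theta(c,\cdot)$ are convex and uniformly bounded, and each open face of $\bar c$ is a countable union of compact sets.

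By 6.1, every continuous homomorphism $\mathbb R\to G$ is zero. By 2.2, for every $\epsilon$ there is an $N$ with $\|w_{n+jN}-w_n\|\le\epsilon$ for all integers $n,j$. So $(w_n)$ is limit periodic, and 4.3 gives the convergence.

If the $u_n$ are equicontinuous, the sequence $u_n-w_n$ is relatively compact in norm, and its only possible limit point is zero. ∎

As in [5], a policy is a sequence $\pi=(\dots,f_n,\dots,f_1)$, the rule $f_n$ being used when $n$ steps remain. Here each $f_n$ maps $\Delta$ to $A$. The return of $\pi$ is $V^n_\pi=L_{f_n}\cdots L_{f_1}V^0$, where $L_fv(p)=L_{f(p)}v(p)$.

COROLLARY 6.3. *Assume* (B) *and let $\epsilon>0$. There is an $N$ such that, for each initial belief $p$, some policy $\pi$ with $f_{n+N}=f_n$ for all large $n$ satisfies*

$$V^n(p)-V^n_\pi(p)\le\epsilon\qquad\text{for all }n.$$

*If the functions $V^n-ng$ are equicontinuous, one policy serves for all $p$.*

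PROOF. Let $\eta=\epsilon/3$ and choose $N$ with $\|w_{n+jN}-w_n\|\le\eta$ for all $n,j$. The functions $w_n^+=\sup_jw_{n+jN}$ have period $N$ in $n$, and $w_n\le w_n^+\le w_n+\eta$. By monotonicity, $Tw_n^+\ge w_{n+1}^+$.

By (1) and 6.2, choose $n_0$ so that $u_{n_0}\ge w_{n_0}-\eta$ everywhere and $u_n(p)\le w_n(p)+\eta$ for $n\ge n_0$. Let $f_1,\dots,f_{n_0}$ be optimal rules. For $n\ge n_0$, let $f_{n+1}$ select at each belief the first action attaining the maximum that defines $Tw_n^+$. These rules have period $N$, and

$$L_{f_{n+1}}(ng+w_n^+)=(n+1)g+Tw_n^+\ge(n+1)g+w_{n+1}^+.$$

Since $V_\pi^{n_0}\ge n_0g+w_{n_0}^+-2\eta$, induction gives $V_\pi^n\ge ng+w_n^+-2\eta$ for all $n\ge n_0$. At $p$ this is at least $V^n(p)-3\eta$. For $n\le n_0$ there is no loss. In the equicontinuous case $n_0$ can be chosen independently of $p$. ∎

**7. Two players and two special cases.** Let $A=I\times J$. A maximizer chooses $i$ and a minimizer simultaneously chooses $j$. Both then see $i$, $j$ and the signal. The value of the $n$-step game satisfies $V^{n+1}=\Phi V^n$, where $\Phi v(p)$ is the value of the matrix game $(L_{(i,j)}v(p))_{i,j}$. Rules now assign mixed actions to beliefs. The case of one player is $|J|=1$. Some hypothesis is needed, since for two players even $n^{-1}V^n$ may fail to converge [21].

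THEOREM 7.1. *Suppose the values $V^n$ of the game have a common Lipschitz constant on $\Delta$. Then there are a constant $g$ and a limit periodic sequence $(w_n)$ with*

$$\|V^n-ng-w_n\|\to0.$$

*For every $\epsilon>0$, each player has an eventually periodic policy guaranteeing $V^n(p)$ to within $\epsilon$ for all $n$ and $p$.*

PROOF. The operator $\Phi$ is monotone and commutes with the addition of constants. So $\max\Phi^n0$ is subadditive in $n$ and $\min\Phi^n0$ is superadditive. Their difference is bounded, since $\|\Phi^n0-V^n\|\le\|V^0\|$. Hence there is a constant $g$ with $ng$ between them for all $n$.

Put $T=\Phi-g$. The functions $u_n=T^nV^0=V^n-ng$ are bounded and equicontinuous. Their uniform limit points form a compact set which $T$ maps onto itself. Let $u_{n_k}\to v$, and let $w$ be a limit point of $T^{-n_k}v$ in $G_v$. Then $\|u_n-T^nw\|$ is nonincreasing and tends to zero.

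Apply 6.1 to $G_v$ with a single label and $h_\theta=\theta$. Condition (i) holds because the difference of the values of two matrices is at most the greatest difference of corresponding entries. Condition (ii) follows from the hypothesis. By 2.2, $w_n=T^nw$ is limit periodic.

For the policies, repeat the proof of 6.3. The maximizer uses optimal mixed actions in the matrix games with continuation $\sup_jw_{n+jN}$. The minimizer uses those with continuation $\inf_jw_{n+jN}$, for which the inequalities are reversed. ∎

We finish by verifying the hypothesis in two cases, by standard estimates. Conditions of the second kind are used in [7] to study the long-run average value.

LEMMA 7.2. *The $V^n$ have a common Lipschitz constant if either*

(a) *$R_a=0$ for all $a$; or*

(b) *for some $l$, every product of $l$ of the matrices $M_{ay}$ is zero or strictly positive.*

PROOF. *Case* (a). Since $\sum_y|(p-p')M_{ay}|\le|p-p'|$, the operator $\Phi$ does not increase Lipschitz constants on the nonnegative orthant.

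*Case* (b). The operator $\Phi^l$ has the same form as $\Phi$, with pure $l$-step plans as actions. So it is enough to treat $l=1$ with an arbitrary Lipschitz initial function $V^0$.

All updated beliefs lie in a compact set $\Delta'$ of strictly positive vectors. On $\Delta'$ use Hilbert's metric

$$\rho(p,p')=\log\max_{s,s'}\frac{p(s)p'(s')}{p(s')p'(s)},$$

which is Lipschitz equivalent there to $|p-p'|$. Let $d$ be the diameter of $\Delta'$. By Birkhoff's theorem [2], the updates contract $\rho$ by a common factor $\kappa<1$.

Let $\omega_m$ be the modulus of continuity of $V^m$ on $(\Delta',\rho)$, and let $O_n=\max_{m\le n}\omega_m(d)$. If $\rho(p,p')\le\delta$, then $p\ge e^{-\delta}p'$, so under any action the two laws of the signal have a common part of mass $e^{-\delta}$. Hence, for a constant $C$, we have $\omega_0(\delta)\le C\delta$ and

$$\omega_{m+1}(\delta)\le C\delta+e^{-\delta}\omega_m(\kappa\delta)+(1-e^{-\delta})O_n\qquad(m<n).$$

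By induction,

$$\omega_m(\delta)\le\frac{C\delta}{1-\kappa}+\big(1-e^{-\delta/(1-\kappa)}\big)O_n\qquad(m\le n).$$

Taking $\delta=d$ bounds $O_n$ independently of $n$. The same inequality then gives a common Lipschitz constant on $\Delta'$. For nonzero $M_{ay}$, the maps $p\mapsto|pM_{ay}|$ and $p\mapsto\langle pM_{ay}\rangle$ are Lipschitz on $\Delta$. One more step of the recursion therefore gives a common Lipschitz constant on all of $\Delta$. ∎
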